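\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\p}{\partial}
\newcommand{\tens}{\mathcal{T}(\R^d)}
\newcommand{\tri}{\mathfrak{t}(k,\R)}
\newcommand{\cw}{\mathcal{C}_W}
\newcommand{\tm}{\widetilde{M}}

\title[Tridiagonal developments determine a tensor]{Tridiagonal Developments Determine a Tensor:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The characteristic function of a random path determines the law of its signature because matrix developments separate points of the tensor algebra. Li, Lyu, Ni and Tao [arXiv:2404.18661] made this separation explicit. They recover each coefficient of a tensor with non-zero radius of convergence as a mixed derivative of one entry of its generating function, evaluated on real tridiagonal skew-symmetric matrices. In this note we prove their theorem, with the same hypothesis, matrices and formula, by a one-line computation on pure tensors followed by termwise differentiation. No enumeration of words or of their rearrangements is needed.

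The computation also gives a derivative-free recovery formula with a quadratic error bound. We observe in addition that the size of the matrices is optimal for words no longer than the dimension.
\end{abstract}

\maketitle

\section{Introduction}\label{sec: intro}

A basic problem in rough path theory is to describe the law of a random path by a manageable family of expectations. The \emph{signature} of a path determines it up to tree-like equivalence \cite{hl, bgly}, so the problem becomes one about measures on the extended tensor algebra
\[
\tens := \prod_{m=0}^\infty (\R^d)^{\otimes m}.
\]

Chevyrev--Lyons \cite{cl} proved that the law of a random signature is determined by the expectations of its unitary developments. Their argument rests on a separation theorem for tensors with infinite radius of convergence \cite[Theorem~4.8]{cl}, which they derive from results on polynomial identities. Li--Lyu--Ni--Tao \cite{llnt} sharpened the separation theorem: a non-zero radius is enough, real tridiagonal matrices are enough, and each coefficient is given by a formula. The purpose of this note is to give a short proof of that result. We first recall the notions that enter its statement.

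\subsection{Generating function and radius of convergence}

Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. For $X\in\tens$, write $X^W$ for the coefficient of $e_{w_1}\otimes\cdots\otimes e_{w_m}$, where $W=(w_1,\ldots,w_m)$ is a word in the letters $1,\ldots,d$. Write $\pi_m(X)$ for the component of $X$ in $(\R^d)^{\otimes m}$. As in \cite{llnt}, we use the projective norm induced by the $\ell_1$-norm, that is,
\[
\|\pi_m(X)\| = \sum_{W\text{ of length }m}|X^W|.
\]
The \emph{radius of convergence} $\rho(X)$ is that of the series $\sum_m \|\pi_m(X)\|\lambda^m$.

A linear map $M:\R^d\to\C^{k\times k}$ induces a linear map $\tm$ on each tensor level by
\[
\tm(1)=I_k,\qquad \tm(v_1\otimes\cdots\otimes v_m)=M(v_1)\cdots M(v_m).
\]
The \emph{generating function} of $X$ is
\[
\Phi_X(M):=\sum_{m=0}^\infty \tm\big(\pi_m(X)\big),
\]
wherever the series converges. When $X$ is the signature of a path, $\Phi_X(M)$ is the development of that path under $M$.

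\subsection{Main Theorem}

Denote by $\tri$ the space of real skew-symmetric tridiagonal $k\times k$ matrices, and by $E^a_b$ the matrix with entry $1$ at $(a,b)$ and zeros elsewhere. The following is the Main Theorem of \cite{llnt}.

\begin{theorem}[Li--Lyu--Ni--Tao]\label{thm: main}
Let $X\in\tens$ satisfy $\rho(X)>0$. Its coefficients are obtained from $\Phi_X$ as follows.

(i) Fix a word $W=(w_1,\ldots,w_n)$, $n\geq 0$, and any $k\geq n+1$. Put $\cw:=\prod_{i=1}^d r_i!$, where $r_i$ is the number of occurrences of the letter $i$ in $W$.

(ii) Define linear maps $\mathcal{M}[W]_i:\R^d\to\tri$ and, for $\theta\in\R^d$, their combination $M_\theta$ by
\[
\mathcal{M}[W]_i(e_j):=\delta_{ij}\sum_{p:\,w_p=i}\big(E^p_{p+1}-E^{p+1}_p\big),\qquad M_\theta:=\sum_{i=1}^d\theta_i\,\mathcal{M}[W]_i.
\]

(iii) Then $\theta\mapsto\Phi_X(M_\theta)$ is defined and analytic near $0$, and
\begin{equation}\label{eq: main}
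X^W=\frac{1}{\cw}\,\frac{\p^n}{\p\theta_{w_1}\cdots\p\theta_{w_n}}\bigg|_{\theta=0}\big[\Phi_X(M_\theta)\big]_{1,n+1}.
\end{equation}
\end{theorem}

Separation of points follows at once: if $\Phi_X(M_\theta)$ vanishes for all small $\theta$, then $X^W=0$.

\begin{corollary}[\cite{llnt}]\label{cor: sep}
If $\rho(X)>0$, $\pi_n(X)\neq 0$ and $k\geq n+1$, then $\Phi_X(M)\neq0$ for some linear map $M:\R^d\to\tri$, which may be taken arbitrarily small.
\end{corollary}

\subsection{Comparison with earlier work}

The only proof of Theorem~\ref{thm: main} known to us is the original one \cite[\S\S3--4]{llnt}. It differentiates first and looks at the $(1,n+1)$-entry afterwards, and it has four ingredients:
\begin{enumerate}
\item a formula for the mixed derivative as a double sum, over all words $\overline{W}$ of length $n$ and all rearrangements $I$ of $W$;
\item an orthogonality relation for the pairs $(I,\overline{W})$, proved separately for $I\neq\overline{W}$ and $I=\overline{W}$;
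\item an expansion into products of matrix units, from which the equality case of the triangle inequality selects one product;
\item a matching of letters to positions, which shows that this product occurs only for $I=W$.
\end{enumerate}

We reverse the order and compute the entry first, on an arbitrary pure tensor and with $\theta$ left free. It factorises, and the degree-$n$ part of $[\Phi_X(M_\theta)]_{1,n+1}$ turns out to be the \emph{single monomial} $X^W\theta_{w_1}\cdots\theta_{w_n}$. Nothing then remains to be sorted out after differentiation, so (1), (2) and (4) are not needed. From (3) we keep only the observation that an index which gains at most $1$ per step, and gains $n$ in $n$ steps, must gain $1$ every time.

The matrices and the choice of entry are due to \cite{llnt}, and the underlying device is classical. It is the staircase of matrix units familiar from the theory of polynomial identities \cite{al}. Arvind--Mukhopadhyay--Srinivasan \cite[\S2]{ams} read off a coefficient of a non-commutative polynomial from one entry of its value on the automaton accepting a single word. Corner entries of developments into $\mathfrak{sl}_{m+1}(\C)$ appear in Boedihardjo--Geng--Wang \cite{bgw}. More recently, Zhao \cite[\S19]{zhao} has used tridiagonal skew-symmetric matrices attached to words in the moment problem for signatures, and Liu--Lyu--Ni \cite{lln} have studied radial derivatives of developments. Our contribution is the shorter route to \eqref{eq: main}. No result of these papers is used below.

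\subsection{Organisation}

Notation is fixed in \S\ref{sec: notation}, and Theorem~\ref{thm: main} is proved in \S\ref{sec: proof}. The two complements in \S\ref{sec: further} are not needed for the proof.

\section{Notations and conventions}\label{sec: notation}

\subsection{Words}
The coordinates of $v\in\R^d$ are $v^1,\ldots,v^d$. The $W$-coefficient of a pure tensor is therefore
\[
(v_1\otimes\cdots\otimes v_n)^W=v_1^{w_1}\cdots v_n^{w_n}.
\]
We put $|\theta|:=\max_i|\theta_i|$ and $\theta^W:=\theta_{w_1}\cdots\theta_{w_n}=\prod_i\theta_i^{r_i}$, and we write $\p_W$ for the derivative in \eqref{eq: main}. Thus $\p_W\theta^W=\cw$. Empty products equal $1$.

\subsection{Matrices}
The norm $\|A\|$ of a matrix is its largest absolute row sum. It is submultiplicative and dominates every entry. Summing over $i$ in the definition of $M_\theta$ gives
\begin{equation}\label{eq: M}
M_\theta(v)=\sum_{p=1}^n\theta_{w_p}v^{w_p}\big(E^p_{p+1}-E^{p+1}_p\big).
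\end{equation}
So $M_\theta(v)$ is tridiagonal, and its $(p,p+1)$-entry is $\theta_{w_p}v^{w_p}$ for $1\leq p\leq n$.

\begin{example}
For $d=2$, $W=(1,2,1)$, $k=4$ and $v=(x,y)$,
\[
M_\theta(v)=\begin{pmatrix}
0&\theta_1x&0&0\\
-\theta_1x&0&\theta_2y&0\\
0&-\theta_2y&0&\theta_1x\\
0&0&-\theta_1x&0
\end{pmatrix}.
\]
The $(1,4)$-entry of $M_\theta(v_1)M_\theta(v_2)M_\theta(v_3)$ is $\theta_1^2\theta_2\,x_1y_2x_3$.
\end{example}

\section{Recovery of a tensor from its generating function}\label{sec: proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Set $P_m(\theta):=\tm_\theta\big(\pi_m(X)\big)$, so that $\Phi_X(M_\theta)=\sum_m P_m(\theta)$.

\smallskip
\noindent
{\bf Step~1.} The $(1,n+1)$-entry of a product of $n$ matrices is a sum over chains of indices $1=a_0,a_1,\ldots,a_n=n+1$. For tridiagonal factors, a chain contributes only if each increment is at most $1$. The $n$ increments add up to $n$, so this leaves only the chain $1,2,\ldots,n+1$. Hence, by \eqref{eq: M},
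\[
\big[M_\theta(v_1)\cdots M_\theta(v_n)\big]_{1,n+1}=\prod_{p=1}^n\theta_{w_p}v_p^{w_p}=\theta^W\,(v_1\otimes\cdots\otimes v_n)^W .
\]
Pure tensors span $(\R^d)^{\otimes n}$, so by linearity
\begin{equation}\label{eq: monomial}
\big[P_n(\theta)\big]_{1,n+1}=X^W\theta^W.
\end{equation}

\smallskip
\noindent
{\bf Step~2.} The entries of $P_m$ are homogeneous polynomials of degree $m$ in $\theta$. Each row of $M_\theta(e_j)$ has at most two non-zero entries, each equal to $\pm\theta_j$. Therefore
\begin{equation}\label{eq: bound}
\|P_m(\theta)\|\leq(2|\theta|)^m\|\pi_m(X)\|\qquad\text{for all }\theta\in\C^d.
\end{equation}
So $\sum_m P_m$ converges locally uniformly on the polydisc $|\theta|<\rho(X)/2$. By Weierstrass' theorem its sum is analytic there and may be differentiated termwise. Homogeneity gives $\p_WP_m(0)=0$ for $m\neq n$, and \eqref{eq: monomial} yields
\[
\p_W\big|_{\theta=0}\big[\Phi_X(M_\theta)\big]_{1,n+1}=X^W\,\p_W\theta^W=\cw X^W.\qedhere
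\]
\end{proof}

\begin{remark}
Skew-symmetry plays no part in the proof. Formula \eqref{eq: main} remains true if arbitrary complex bilinear functions of $(\theta,v)$ are placed on and below the diagonal of $M_\theta(v)$. Step~1 is unchanged, and only the constant $2$ in Step~2 is affected. This covers the skew-Hermitian variant noted at the end of \cite[\S4]{llnt}.
\end{remark}

\section{Recovery without derivatives and size of the matrices}\label{sec: further}

\subsection{Recovery along a single ray}

Since \eqref{eq: monomial} is a single monomial, nothing is lost by giving all the parameters the same value. Let $A:=M_{(1,\ldots,1)}$.

\begin{proposition}\label{prop: ray}
Let $W$ and $k$ be as in Theorem~\ref{thm: main}. Suppose that $R>0$ and that $\|X\|_R:=\sum_m\|\pi_m(X)\|R^m$ is finite. Then, for $0<t\leq R/2$,
\[
\Big|\,t^{-n}\big[\Phi_X(tA)\big]_{1,n+1}-X^W\Big|\leq (2/R)^{n+2}\,\|X\|_R\;t^2 .
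\]
\end{proposition}

\begin{proof}
Take $\theta=(t,\ldots,t)$, so that $M_\theta=tA$. A chain of $m$ increments $\pm1$ from $1$ to $n+1$ requires $m\geq n$ and $m-n$ even. Hence $[P_m(\theta)]_{1,n+1}=0$ for $m<n$ and for $m=n+1$. Level $n$ contributes $t^nX^W$ by \eqref{eq: monomial}. By \eqref{eq: bound}, the remaining levels contribute at most
\[
\sum_{m\geq n+2}(2t)^m\|\pi_m(X)\|\leq(2t/R)^{n+2}\|X\|_R
\]
in absolute value. Divide by $t^n$.
\end{proof}

\subsection{Optimality of the size}

For $n\leq d$, no choice of smaller matrices from $\tri$ can detect all tensors of level $n$. The condition $k\geq n+1$ in Corollary~\ref{cor: sep} is therefore sharp in this range.

\begin{proposition}\label{prop: sharp}
Let $1\leq k\leq n\leq d$, and let
\[
X:=\sum_{\sigma}\operatorname{sgn}(\sigma)\,e_{\sigma(1)}\otimes\cdots\otimes e_{\sigma(n)}\neq 0,
\]
where $\sigma$ runs over the permutations of $\{1,\ldots,n\}$. Then $\Phi_X(M)=0$ for every linear map $M:\R^d\to\tri$.
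\end{proposition}

\begin{proof}
The matrix $\Phi_X(M)$ is an alternating multilinear function of $M(e_1),\ldots,M(e_n)$. These are linearly dependent, because $\dim\tri=k-1<n$.
\end{proof}

\end{document}
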